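\documentclass[a4paper,12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}

\newcommand{\Dn}{\mathbf{D}_n}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\Nb}{\mathbf{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\mathrm{d}}

\title{A short proof of the large-sample limit of informed reversible jump algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Large-sample limits explain why samplers built from asymptotic approximations to a
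posterior distribution can perform like samplers built from the distribution itself.
\citet{gagnon2021} proved such a result for informed reversible jump algorithms: after
standardization, the implementable sampler and its ideal counterpart converge weakly to
the same Markov chain. The known arguments compare transition kernels and then carry the
comparison over to trajectories. In this paper, we give a proof that needs neither stage.
We write down the joint density of the initial state, the proposals and the accept/reject
decisions. It is a finite product whose factors converge, and Scheff\'e's argument
finishes the proof. Both samplers are treated at once, the model space may be countably
infinite, and the finite-dimensional distributions converge in total variation. We also
show that infinite neighbourhoods are allowed with Barker proposals, whereas with
square-root proposals they can make the conclusion false.
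\end{abstract}

\section{Introduction}\label{sec_intro}

\subsection{Reversible jump algorithms}

Reversible jump (RJ) algorithms \citep{green1995} simulate a Markov chain that moves both
between statistical models and within them. The state space is
\[
 \cS := \bigcup_{k \in \cK} \{k\} \times \mathbb{R}^{d_k},
\]
where the countable set $\cK$ indexes the models and Model $k$ has $d_k$ parameters.
Given a data set $\Dn$ of size $n$, the target assigns probability
$\pi(k \mid \Dn) > 0$ to Model $k$ and density $\pi(\,\cdot \mid k, \Dn)$ to its
parameters. Densities on $\cS$ are taken with respect to the measure that is Lebesgue
measure on each $\{k\} \times \mathbb{R}^{d_k}$.

The informed RJ of \citet{gagnon2021} selects a neighbouring model by applying the
locally-balanced rule of \citet{zanella2020} to approximate model probabilities. It then
draws the parameters from a normal approximation to their posterior distribution, in the
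spirit of \citet{green2003}. The ideal RJ does the same with the exact probabilities and
distributions. The main theoretical result of \citet{gagnon2021}, Theorem~1 in that
paper, is that the two samplers have a common weak limit as $n \to \infty$.

\subsection{Problems with comparing transition kernels}\label{sec_problems}

The original proof rests on a convergence theorem for random Markov chains
\citep[Theorem~2]{schmon2021}. That theorem requires convergence of the initial
distributions, an integrated convergence of the kernels, and a continuity property of the
limiting kernel. The second condition is the laborious one. Each kernel is split into an
accepted and a rejected part, models of vanishing probability are handled separately, and
the ingredients of the sampler are replaced by their limits one at a time. This takes a
long sequence of triangle inequalities, together with a bound on the distance between
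normal distributions \citep{devroye2018}. An analogous limit for random-walk Metropolis
algorithms is established in \citet{schmon2022}.

The shortest alternative that we know how to assemble from the literature uses two lemmas
of Kamatani. The first controls Metropolis--Hastings (MH) kernels in total variation (TV)
through their targets and proposals \citep[Lemma~B.4]{kamatani2014b}. The second shows,
by induction and using stationarity, that TV convergence of the law of two consecutive
states extends to any finite number of states \citep[Lemma~3]{kamatani2014a}. This route
also has two stages: an estimate for one transition, then an argument that propagates it.

One reason for working in this way is that a rejection leaves the chain where it is. The
kernel therefore has an atom, and the mass of that atom is an integral over all the
proposals that could have been rejected.

\subsection{Objectives}

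Our first objective is to prove the theorem without estimating a kernel. We keep the
rejected proposals instead of integrating them out. A run of $m$ iterations then has an
ordinary density with respect to a fixed product measure, and this density can be read
off the algorithm. We only have to check that it converges pointwise wherever the
limiting density is positive. The tools are the Borel--Cantelli lemma and dominated
convergence, and none of the results mentioned in Section~\ref{sec_problems} is used.

The two ideas involved are classical. The passage from pointwise convergence of densities
to TV convergence is due to \citet{scheffe1947}. Retaining the proposals of an MH
algorithm is familiar from the construction of estimators; see \citet{casella1996} and
\citet{rudolf2020}. Working with finite-dimensional distributions in TV is also the
approach of \citet{kamatani2014a}. Our contribution is the observation that Scheff\'e's
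argument, applied once to the whole run, replaces both stages above.

Our second objective is to clarify the case of infinitely many models. The framework of
\citet{gagnon2021} has $\cK$ countable, while the proof given there takes it to be
finite. We show that what matters is the size of the neighbourhoods.

\subsection{Organization of the paper}

Section~\ref{sec_samplers} puts the samplers in a common form.
Section~\ref{sec_asymptotics} states the theorem and examines its conditions, and
Section~\ref{sec_discussion} contains closing remarks. The proofs are in
Appendix~\ref{sec_proofs}.

\section{Input design and the three RJ}\label{sec_samplers}

\subsection{Specification of the proposal distributions}

Each model $k$ has a fixed neighbourhood $\Nb(k) \subset \cK$ that contains $k$.
Neighbourhoods are finite, except in Proposition~\ref{prop_infinite}. Let
$h : [0,\infty) \to [0,\infty)$ be continuous, with $h(0) = 0$ and $h(x) > 0$ for
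$x > 0$. Examples are $h(x) = \sqrt{x}$, the Barker function $h(x) = x/(1+x)$, and the
identity. Given weights $v(k) \geq 0$, models are proposed from
\begin{equation}\label{eqn_g}
 g(k,k') := \frac{h(v(k')/v(k))}{c(k)} \, \mathbf{1}(k' \in \Nb(k)),
 \qquad c(k) := \sum_{l \in \Nb(k)} h(v(l)/v(k)),
\end{equation}
whenever $v(k) > 0$. Note that $c(k) \geq h(1) > 0$. When $v(k) = 0$ we set $g(k,k) = 1$,
a convention that plays no role.

We write $\varphi(\,\cdot\,; \boldsymbol{\mu}, \bS)$ for a normal distribution and for
its density. The informed RJ uses approximations $\hat\pi(k \mid \Dn) > 0$ as weights,
and proposes the parameters of Model $k$ from
$\varphi(\,\cdot\,; \hat\bx_k, \hat\bS_k/n)$. Here the vector $\hat\bx_k$ and the
positive definite matrix $\hat\bS_k$ are computed from $\Dn$. The ideal RJ uses
$\pi(k \mid \Dn)$ and $\pi(\,\cdot \mid k, \Dn)$ instead. As in Theorem~1 of
\citet{gagnon2021}, these parameter proposals are also used when $k' = k$.

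\subsection{Resulting RJ}

We work throughout with the standardized parameters
$\bz = \sqrt{n}\,(\bx_k - \hat\bx_k)$, whose posterior density under Model $k$ is
\[
 f_{k,n}(\bz) := n^{-d_k/2} \, \pi(\hat\bx_k + \bz/\sqrt{n} \mid k, \Dn).
\]
A sampler is specified by model probabilities $w(k)$, weights $v(k)$, parameter densities
$f_k$ and parameter proposal densities $q_k$. For $s = (k,\bz)$ and $s' = (k',\bz')$, its
target density, proposal density and acceptance probability are
\begin{equation}\label{eqn_pQa}
 p(s) := w(k) f_k(\bz), \qquad
 Q(s,s') := g(k,k') \, q_{k'}(\bz'), \qquad
 \alpha(s,s') := 1 \wedge \frac{p(s') \, Q(s',s)}{p(s) \, Q(s,s')},
\end{equation}
with $\alpha := 0$ when the denominator vanishes. Standardization does not alter the
acceptance probability, because the factors $n^{-d_k/2}$ and $n^{-d_{k'}/2}$ appear in
both the numerator and the denominator. Algorithm~\ref{algo} describes a run started in
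stationarity.

\begin{algorithm}[ht]
\caption{Standardized RJ}\label{algo}
\begin{enumerate}
 \itemsep 0mm
 \item Draw $s_0 \sim p$. Repeat Steps 2 and 3 for $i = 1, 2, \ldots$
 \item Draw $y_i \sim Q(s_{i-1}, \cdot\,)$, and then
       $b_i \sim \mathrm{Bernoulli}(\alpha(s_{i-1}, y_i))$.
 \item Set $s_i := y_i$ if $b_i = 1$, and $s_i := s_{i-1}$ if $b_i = 0$.
\end{enumerate}
\end{algorithm}

Table~\ref{table_inputs} lists the inputs of the three samplers and names the chains
$(s_0, s_1, \ldots)$ that they produce. The last row involves a probability mass function
(PMF) $\bar\pi$ on $\cK$ and normal densities
$\varphi_k := \varphi(\,\cdot\,; \mathbf{0}, \bS_k)$ with positive definite covariance
matrices. These depend neither on $n$ nor on the data.

\begin{table}[ht]
\centering
\caption{Inputs of Algorithm~\ref{algo} for the three samplers}\label{table_inputs}
\medskip
\begin{tabular}{llllll}
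\toprule
\textbf{Sampler} & \textbf{Chain} & $w(k)$ & $v(k)$ & $f_k$ & $q_k$ \\
\midrule
Informed & $\Xi_n$ & $\pi(k \mid \Dn)$ & $\hat\pi(k \mid \Dn)$ & $f_{k,n}$
         & $\varphi(\,\cdot\,; \mathbf{0}, \hat\bS_k)$ \\
Ideal    & $\Xi_n^{\mathrm{ideal}}$ & $\pi(k \mid \Dn)$ & $\pi(k \mid \Dn)$ & $f_{k,n}$
         & $f_{k,n}$ \\
Limiting & $\Xi$ & $\bar\pi(k)$ & $\bar\pi(k)$ & $\varphi_k$ & $\varphi_k$ \\
\bottomrule
\end{tabular}
\end{table}

\section{Asymptotic result and analysis}\label{sec_asymptotics}

\subsection{Asymptotic result}

The assumptions are those of \citet{gagnon2021}. Convergence in probability always refers
to the distribution of the data, and $\TV(\mu,\nu) := \sup_A |\mu(A) - \nu(A)|$. The
first assumption fixes the state space.

\begin{Assumption}\label{ass1}
Neither $\cK$ nor any of the dimensions $d_k$ depends on $n$.
\end{Assumption}

The second concerns the model probabilities. It allows $\bar\pi(k) = 0$.

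\begin{Assumption}\label{ass2}
For every $k$, $\pi(k \mid \Dn) \to \bar\pi(k)$ and
$\hat\pi(k \mid \Dn) - \pi(k \mid \Dn) \to 0$ in probability.
\end{Assumption}

The third is a Bernstein--von Mises property with a consistent covariance estimator.

\begin{Assumption}\label{ass3}
For every $k$,
$\TV\big(\pi(\,\cdot \mid k, \Dn), \varphi(\,\cdot\,; \hat\bx_k, \bS_k/n)\big) \to 0$ and
$\hat\bS_k \to \bS_k$ in probability.
\end{Assumption}

The original version of Assumption~\ref{ass3} also asks that $\hat\bx_k$ converge, which
we do not need.

The laws of $\Xi_n$ and $\Xi_n^{\mathrm{ideal}}$ are understood conditionally on $\Dn$,
so they are random measures. To define their convergence, let $\rho(s,s')$ be
$1 \wedge \|\bz - \bz'\|$ if $k = k'$ and $1$ otherwise. The product topology on the
space of paths is given by the metric $\sum_{i \geq 0} 2^{-i} \rho(s_i, s_i')$. For laws
$\mu$ and $\nu$ on this space, let $d_{\mathrm{BL}}(\mu,\nu)$ be the supremum of
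$|\int F \, \dd\mu - \int F \, \dd\nu|$ over all $1$-Lipschitz functions $F$ with
$|F| \leq 1$. This distance metrizes weak convergence. As in \citet{schmon2021},
\emph{weak convergence in probability} means that it tends to $0$ in probability. We
write $\mathcal{L}_m(\,\cdot\,)$ for the law of the states $(s_0, \ldots, s_m)$ of a
chain.

\begin{Theorem}[Weak convergence]\label{thm}
Suppose that Assumptions~\ref{ass1} to~\ref{ass3} hold and that the chains start in
stationarity. Then, for every $m$,
\begin{equation}\label{eqn_tv}
 \TV\big(\mathcal{L}_m(\Xi_n), \mathcal{L}_m(\Xi)\big) \to 0
 \quad \text{and} \quad
 \TV\big(\mathcal{L}_m(\Xi_n^{\mathrm{ideal}}), \mathcal{L}_m(\Xi)\big) \to 0
\end{equation}
in probability as $n \to \infty$. Consequently, $\Xi_n$ and $\Xi_n^{\mathrm{ideal}}$ both
converge weakly to $\Xi$ in probability.
\end{Theorem}

The last sentence is Theorem~1 of \citet{gagnon2021}.

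\subsection{Analysis of the conditions}

Stationarity enters the proof only by naming the density of $s_0$. Suppose instead that
the initial densities converge in $L^1$, in probability, to a fixed probability density
that vanishes on the models with $\bar\pi(k) = 0$, and start $\Xi$ from that density. The
proof applies once this $L^1$ distance is added to the list \eqref{eqn_errors} and the
first factor of \eqref{eqn_L} is changed accordingly.

Finiteness of the neighbourhoods is used only to pass to the limit in the sum $c(k)$.
Whether it can be dropped depends on $h$.

\begin{Proposition}\label{prop_infinite}
Allow the neighbourhoods to be infinite, and let $\hat\pi(\,\cdot \mid \Dn)$ be a PMF.
\begin{enumerate}
 \itemsep 0mm
 \item[(a)] If $h(x) \leq Cx$ for some constant $C$ and all $x \geq 0$, then
 Theorem~\ref{thm} remains true. This covers the Barker function and the identity.
 \item[(b)] For $h(x) = \sqrt{x}$, there is an example in which Assumptions~\ref{ass1}
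 to~\ref{ass3} hold and every $c(k)$ is finite, but neither $\Xi_n$ nor
 $\Xi_n^{\mathrm{ideal}}$ converges weakly to $\Xi$ in probability.
\end{enumerate}
\end{Proposition}

Some restriction is thus unavoidable when $\cK$ is infinite. In the example, the square
root gives so much weight to a large collection of improbable models that almost every
proposal is rejected.

\section{Discussion}\label{sec_discussion}

In this paper, we derived the large-sample limit of informed RJ from the convergence of a
single density. Rejections need no separate treatment, since they contribute a factor
$1 - \alpha$ where acceptances contribute $\alpha$. Models of vanishing probability need
no estimate, since the limiting sampler never proposes them and Scheff\'e's argument only
involves runs that the limiting sampler can produce.

Like the original theorem, the result is qualitative and concerns a fixed number of
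iterations. Our argument gives no rate, and for that purpose inequalities between kernels
are the natural tool. Hamiltonian parameter updates, which \citet{gagnon2021} uses in
practice, are outside the scope of both the original theorem and ours.

\appendix

\section{Proofs}\label{sec_proofs}

We prove Theorem~\ref{thm} first and Proposition~\ref{prop_infinite} second.

\begin{proof}[Proof of Theorem~\ref{thm}]
Fix $m$ and either of the first two rows of Table~\ref{table_inputs}. We attach a
subscript $n$ to the quantities of that sampler, and reserve $c$, $p$, $Q$ and $\alpha$
for the limiting one. Let $\Delta_n$ be the corresponding distance in \eqref{eqn_tv}. To
prove that $\Delta_n \to 0$ in probability, it is enough to find, within any subsequence,
a further one along which $\Delta_n \to 0$ almost surely.

\medskip\noindent\emph{Step 1: fixing the data.}
By Assumptions~\ref{ass2} and~\ref{ass3}, and because standardization preserves TV, each
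of the countably many quantities
\begin{equation}\label{eqn_errors}
 |w_n(k) - \bar\pi(k)|, \quad |v_n(k) - \bar\pi(k)|, \quad \|\hat\bS_k - \bS_k\|, \quad
 \int |f_{k,n} - \varphi_k|, \qquad k \in \cK,
\end{equation}
tends to $0$ in probability. Enumerate them, and choose the $j$-th index of the further
subsequence so that the first $j$ of them are all at most $2^{-j}$ with probability at
least $1 - 2^{-j}$. By the Borel--Cantelli lemma, almost surely each of them is summable
along this subsequence. Fix such a realization of the data, and let $n$ run along the
subsequence.

The function $\sum_n |f_{k,n} - \varphi_k|$ is integrable, so $f_{k,n} \to \varphi_k$
almost everywhere. Also $\varphi(\,\cdot\,; \mathbf{0}, \hat\bS_k) \to \varphi_k$
everywhere. Hence, for all $(k,\bz)$ outside a null set $E \subset \cS$,
\begin{equation}\label{eqn_inputs}
 w_n(k) \to \bar\pi(k), \quad v_n(k) \to \bar\pi(k), \quad
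 f_{k,n}(\bz) \to \varphi_k(\bz), \quad q_{k,n}(\bz) \to \varphi_k(\bz).
\end{equation}

\medskip\noindent\emph{Step 2: the density of a run.}
Consider everything drawn in the first $m$ iterations of Algorithm~\ref{algo},
\[
 r = (s_0, y_1, b_1, \ldots, y_m, b_m) \in \cS \times (\cS \times \{0,1\})^m.
\]
The states $s_0, \ldots, s_m$ are a function of $r$, and this function is the same for
every sampler. With counting measure on $\{0,1\}$, the density of $r$ is
\begin{equation}\label{eqn_L}
 L_n(r) = p_n(s_0) \prod_{i=1}^m Q_n(s_{i-1}, y_i)
 \Big[ b_i \, \alpha_n(s_{i-1}, y_i)
       + (1 - b_i) \big(1 - \alpha_n(s_{i-1}, y_i)\big) \Big].
\end{equation}
Let $L$ be the same expression for the limiting sampler.

Take $r$ with $L(r) > 0$ and with none of $s_0, y_1, \ldots, y_m$ in $E$; the second
requirement excludes a null set. Every model that appears in $r$ has $\bar\pi(k) > 0$.
Indeed, this is true of $s_0$ because $p(s_0) > 0$, and it passes from $s_{i-1}$ to $y_i$
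because $Q(s_{i-1}, y_i) > 0$ and $h(0) = 0$. For such a model, \eqref{eqn_inputs} and
the continuity of $h$ give $h(v_n(l)/v_n(k)) \to h(\bar\pi(l)/\bar\pi(k))$ for every $l$,
and summing over the finite set $\Nb(k)$ gives $c_n(k) \to c(k) > 0$.

By \eqref{eqn_g}, \eqref{eqn_pQa} and \eqref{eqn_inputs}, we thus have $p_n(s) \to p(s)$
and $Q_n(s,s') \to Q(s,s')$ for all $s, s' \in \{s_0, y_1, \ldots, y_m\}$. The
denominator $p(s_{i-1}) \, Q(s_{i-1}, y_i)$ is positive, so
$\alpha_n(s_{i-1}, y_i) \to \alpha(s_{i-1}, y_i)$ as well. Every factor in \eqref{eqn_L}
converges, and therefore $L_n \to L$ almost everywhere on $\{L > 0\}$.

\medskip\noindent\emph{Step 3: Scheff\'e's argument.}
Both $L_n$ and $L$ are probability densities, and applying a common function cannot
increase TV. Hence
\[
 \Delta_n \leq \TV(L_n, L) = \int_{\{L > 0\}} (L - L_n)^+ \longrightarrow 0
\]
by dominated convergence, the integrand being at most $L$. This proves \eqref{eqn_tv}.

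Finally, replacing all the states after time $m$ by $s_m$ changes a $1$-Lipschitz
function of the path by at most $2^{-m}$. For every $n$ and every data set, the distance
$d_{\mathrm{BL}}$ between the laws of the two entire chains is thus at most
$2\Delta_n + 2^{1-m}$. Since $m$ is arbitrary, it tends to $0$ in probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_infinite}]
(a) The bound on $h$ gives $c_n(k) \leq C/v_n(k)$, so the samplers are well defined. In
the proof of Theorem~\ref{thm}, we only need a new justification of $c_n(k) \to c(k)$
when $\bar\pi(k) > 0$. For a finite set $A \subset \cK$, the terms of $c_n(k)$ with
$l \in A$ converge as before. The remaining terms add up to at most
\[
 C \, \frac{1 - v_n(A)}{v_n(k)} \longrightarrow C \, \frac{1 - \bar\pi(A)}{\bar\pi(k)},
\]
and the right-hand side also bounds the remaining terms of $c(k)$. It can be made
arbitrarily small by enlarging $A$, because $\bar\pi$ is a PMF.

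\medskip\noindent
(b) Let $\cK = \{1, 2, \ldots\}$ and $\Nb(k) = \cK$ for all $k$. Let every model be the
same normal location model, with unit variance and a standard normal prior, and let the
data be independent standard normal variables. Take $\hat\bx_k$ to be the posterior mean,
$\hat\bS_k = n/(n+1)$ and $\bS_k = 1$, so that Assumptions~\ref{ass1} and~\ref{ass3}
hold. The models have equal marginal likelihoods, so their posterior probabilities equal
their prior ones. The assumptions allow these to depend on $n$, and for $n \geq 2$ we
choose
\[
 w_n(1) = 1 - n^{-1}, \qquad
 w_n(k) = n^{-3} \, t_n^{k-2} \quad (k \geq 2), \qquad t_n := 1 - n^{-2}.
\]
With $\hat\pi(k \mid \Dn) = w_n(k)$, Assumption~\ref{ass2} holds with $\bar\pi(1) = 1$,
and the informed and ideal samplers coincide.

From any state, Model $l$ is proposed with probability proportional to $\sqrt{w_n(l)}$.
The sum
\[
 \sum_{l \geq 2} \sqrt{w_n(l)} = \frac{n^{-3/2}}{1 - \sqrt{t_n}}
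 \geq \frac{n^{-3/2}}{1 - t_n} = \sqrt{n}
\]
is finite, and it shows that Model~1 is proposed with probability at most $n^{-1/2}$. If
$s_1 \neq s_0$, then either Model~1 was proposed or $s_1$ lies outside Model~1. By
stationarity, the latter has probability $n^{-1}$. Hence
$\mathbb{E}[\rho(s_0,s_1) \mid \Dn] \leq n^{-1/2} + n^{-1} \to 0$ for every realization
of the data.

The limiting sampler, in contrast, always proposes Model~1 and always accepts. Its
parameters are independent standard normal variables, so
$\mathbb{E}[\rho(s_0,s_1)] > 0$. As $\rho(s_0,s_1)$ is a bounded Lipschitz function of
the path, weak convergence in probability fails.
\end{proof}

\end{document}
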